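\documentclass{article}

\usepackage{natbib}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\independent}{\perp\!\!\!\perp}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\artanh}{artanh}

\title{Propensity weighting plus adjustment in the Cox model is doubly robust for the direction of the effect, with the smallest possible null bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:}
An adjusted Cox model fitted with propensity score weights is known to be consistent under the null of no causal effect when either working model is correct, provided the censoring hazard has no exposure--covariate interaction. We strengthen this result in three ways. First, under the same conditions the estimator recovers the direction of the effect whenever the conditional survival curves are ordered, even if the hazards cross. Second, we allow both models to be wrong and the censoring to depend arbitrarily on exposure and covariates. Under the null, the limit $\beta^*$ of the estimated log hazard ratio satisfies $\tanh(|\beta^*|/4)\le\tanh(\delta_W/4)\tanh(\delta_O/4)$, where $\delta_W$ measures the imbalance left by the weights and the censoring, and $\delta_O$ measures the error in the outcome model. The same bound limits how far the estimator can point in the wrong direction when the hazards are ordered. Third, the bound is attained, and no estimator that is consistent when both models are correct has a smaller worst-case null bias. We also give a necessary and sufficient condition for consistency under the null. With correct weights, it is the known censoring condition for the Cox model. For exponential and Weibull models fitted by maximum likelihood it is strictly stronger, which corrects a published claim.

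\section{Introduction}
Observational studies with a survival outcome are often analyzed by fitting a covariate-adjusted Cox model with inverse probability of treatment weights (IPTW). The hope is that the estimator is doubly robust (DR), so that it is consistent if either the propensity score model or the outcome model is correct. \citet{gabriel2024} showed by simulation that this hope is not justified for the hazard ratio, or for the standardized survival difference, when the exposure has an effect. They also proved a positive result. Under the null of no causal effect, the estimator is consistent if either model is correct, as long as the censoring hazard contains no interaction between the exposure and the covariates. They call this type A censoring.

That result leaves practical questions open. An investigator who finds a hazard ratio below one wants to conclude that the exposure is protective, and not merely that it has some effect. Consistency under the null does not exclude that a harmful exposure appears protective. Moreover, neither working model will be exactly right, and censoring will seldom be exactly of type A. One would like to know how much bias then arises, and whether a more elaborate estimator would avoid it.

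Our main result is a single inequality that answers the first two questions and has the null result for the Cox model as a special case. It shows that the IPTW Cox estimator is DR for the direction of the effect. It also bounds the null bias, for any weights and any conditionally independent censoring, by a product of two measures of misspecification. We then show that no other estimator can improve on this bound, including its constant. Finally, we determine exactly when the null bias vanishes for every outcome distribution. None of this makes the estimated size of the hazard ratio DR, and the warning of \citet{gabriel2024} on that point stands.

Section \ref{not} sets out notation and reviews earlier work. Section \ref{ph} gives the results for models fitted by partial and by full likelihood, and Section \ref{opt} shows that the bound cannot be improved. Section \ref{ex} contains numerical examples, Section \ref{summary} a summary and Section \ref{dis} a discussion. All proofs are in the supporting information that follows the main text.

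\section{Notation and preliminaries}\label{not}
Let $X$ be a binary exposure, $Z$ a vector of baseline covariates, $T$ the event time and $C$ the censoring time. Follow-up ends at $\tau<\infty$. We observe $n$ independent copies of $(\widetilde T,\Delta,X,Z)$, where $\widetilde T=\min(T,C,\tau)$ and $\Delta=I\{T\le\min(C,\tau)\}$. The potential event time under exposure $x$ is $T(x)$, and $T=T(X)$. The risk set is $\mathcal R(t)=\{j:\widetilde T_j\ge t\}$. Throughout, $t$ ranges over $[0,\tau]$ and $z$ over a fixed set of probability one. For a function of $(t,z)$, $E$ denotes the average over $Z$, and we often omit the arguments.

\subsection{Terms and concepts}
\paragraph{Confounding and censoring}
We assume that $T(x)\independent X\mid Z$, that $T\independent C\mid X,Z$, and that $\pi_x(z)=p(X=x\mid Z=z)>0$ and $p(X=x,\Delta=1)>0$ for $x=0,1$. Given $(X,Z)$, both $T$ and $C$ have hazards that are integrable on $[0,\tau]$. Write
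\[
S_x(t|z)=p\{T(x)>t\mid Z=z\},\qquad G_x(t|z)=p(C>t\mid X=x,Z=z),
\]
and let $\lambda_x(t|z)$ be the hazard of $S_x$. Censoring is of \textbf{type A} if $G_1/G_0$ does not depend on $z$. Equivalently, the censoring hazard is a function of $(t,x)$ plus a function of $(t,z)$. Otherwise it is of \textbf{type B}.

\paragraph{Direction of the effect}
The \textbf{null} is $\lambda_1=\lambda_0$. The exposure is \textbf{harmful} if $S_1(t|z)\le S_0(t|z)$ for all $(t,z)$ and the two curves differ with positive probability. It is \textbf{protective} if the same holds with the arms reversed. These definitions allow the effect to vary with $t$ and $z$, and allow the hazards to cross.

\paragraph{The estimator}
The working outcome model has hazard $h_0(t)\exp\{\beta x+m(z;\gamma)\}$. The weights are $\widehat W_i=X_i/\widehat g(Z_i)+(1-X_i)/\{1-\widehat g(Z_i)\}$, where $\widehat g$ is a fitted propensity score, although other weights are allowed. With $\widehat m_j=m(Z_j;\widehat\gamma)$, the exposure component of the weighted partial likelihood equations is
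\begin{equation}\label{score}
H_n(\beta)=\frac1n\sum_{i=1}^n\Delta_i\widehat W_i\left\{X_i-\frac{\sum_{j\in\mathcal R(\widetilde T_i)}\widehat W_jX_j\exp(\beta X_j+\widehat m_j)}{\sum_{j\in\mathcal R(\widetilde T_i)}\widehat W_j\exp(\beta X_j+\widehat m_j)}\right\}=0 .
\end{equation}
Its solution is $\widehat\beta$. Our regularity condition is that the fitted functions have limits, right or wrong. That is, there are bounded functions $\log w(x,z)$ and $m(z)$ such that
\begin{equation}\label{reg}
\epsilon_n=\max_{i\le n}\left\{|\log\widehat W_i-\log w(X_i,Z_i)|+|\widehat m_i-m(Z_i)|\right\}\to0\quad\text{in probability.}
\end{equation}
This holds, for example, for bounded covariates, a logistic propensity model and a linear $m(z;\gamma)$ whose estimated coefficients converge. It does not matter whether $\gamma$ is estimated jointly with $\beta$ or separately.

\paragraph{Correctly specified}
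The propensity score model is \textbf{correct} if $w(x,z)=1/\pi_x(z)$. The Cox model is \textbf{correct} if $\lambda_x(t|z)=h_0(t)\exp\{\psi x+m(z)\}$ for some $h_0$ and $\psi$, where $m$ is the limit in \eqref{reg}.

\paragraph{Measures of misspecification}
Define
\[
q_x(t,z)=w(x,z)\pi_x(z)G_x(t|z),\qquad \rho=\frac{q_1}{q_0+q_1},\qquad k=\frac{q_0q_1}{q_0+q_1}.
\]
Thus $\rho(t,z)$ is the weighted proportion exposed among subjects with covariates $z$ and $C>t$. For a nonnegative function $f$, its \textbf{spread} $\spr(f)$ is the smallest $d$ such that $f(z)\le e^df(z')$ for all $z,z'$, and is infinite if there is no such $d$. For positive $f$, this is the range of $\log f$. Put
\begin{equation}\label{deltas}
\delta_W=\sup_t\,\spr\left\{\frac{q_1(t,\cdot)}{q_0(t,\cdot)}\right\},\qquad
\delta_O=\sup_{t,x}\,\spr\left\{\lambda_x(t|\cdot)e^{-m(\cdot)}\right\}.
\end{equation}
For IPTW with limiting propensity score $g$, $\delta_W$ is at most the range of $\logit\pi_1-\logit g$ plus the largest range of $\log(G_1/G_0)$ over $z$. In particular, $\delta_W=0$ if the propensity score model is correct and censoring is of type A. The same is true with stabilized or overlap weights. If the Cox model is correct, then $\delta_O=0$.

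\subsection{Earlier results for misspecified proportional hazards models}
The limit of a misspecified Cox fit was characterized by \citet{struthers1986}. In randomized trials, \citet{kong1997} and \citet{dirienzo2001} showed that the exposure coefficient tends to zero under the null and type A censoring, or special cases of it. The latter also showed that it need not do so for other censoring. \citet{ye2020} treat covariate-adaptive randomization, \citet{vanlancker2021} treat variable selection, and \citet{gabriel2024} treat IPTW. These results concern the exact null. For the unadjusted log-rank test, consistency against ordered survival curves is classical and follows by integration by parts \citep{gill1980}. We use that device too, but it does not suffice once the risk sets are reweighted by a wrong outcome model.

A second line of work replaces the Cox estimator. Augmented, calibrated or debiased procedures are given by \citet{vansteelandt2024}, \citet{luo2025}, \citet{xu2026} and \citet{martinussen2026}, and remainders that are products of errors are familiar there. We show that the ordinary weighted fit already has such a remainder under the null, and we find its exact worst case.

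The function that describes this worst case is
\begin{equation}\label{B}
B(a,b)=4\artanh\{\tanh(a/4)\tanh(b/4)\}=2\log\frac{1+\sqrt{\Gamma K}}{\sqrt\Gamma+\sqrt K},\qquad \Gamma=e^a,\ K=e^b,
\end{equation}
with $B(a,\infty)=B(\infty,a)=a$. It satisfies $B(a,b)\le\min(a,b,ab/4)$, and $B(a,b)\sim ab/4$ as $a,b\to0$. This function, and the elementary inequality behind it (Lemma \ref{base}), are not new. They are closely related to the contraction theorem of \citet{birkhoff1957}, and the same factor bounds the confounding bias of odds and risk ratios \citep{yanagawa1984,lee2011}. \citet{ding2016} give a related bound for hazard ratios when the outcome is rare. We make no rare outcome assumption.

\section{IPTW and proportional hazards models}\label{ph}
\subsection{IPTW Cox models}
Let $R_x(t)=E(q_xS_xe^m)$, $d_x(t)=E(q_xS_x\lambda_x)$ and $d(t)=d_0(t)+d_1(t)$. The population version of \eqref{score} is
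\[
H(\beta)=\int_0^\tau\{d_1(t)-\bar x(t;\beta)d(t)\}\,dt,\qquad \bar x(t;\beta)=\frac{e^\beta R_1(t)}{R_0(t)+e^\beta R_1(t)}.
\]
We also need the weighted event probability $D$ and a weighted causal contrast $V$:
\[
D=\int_0^\tau d(t)\,dt,\qquad V=E\int_0^\tau k\,(S_1\lambda_1-S_0\lambda_0)\,dt .
\]
Neither depends on the outcome model.

\begin{theorem}\label{main}
The function $H$ has a unique zero $\beta^*$, and $\widehat\beta\to\beta^*$ in probability.
\begin{itemize}
\item[(a)] If $\lambda_1\ge\lambda_0$ for all $(t,z)$, then $V\ge0$ and $\beta^*\ge 4V/D-B(\delta_W,\delta_O)$.
\item[(b)] If $S_1\le S_0$ for all $(t,z)$, then $V\ge0$ and $\beta^*\ge4V/D-\delta_W$.
\end{itemize}
If the orderings are reversed, then $V\le0$, and $\beta^*$ is at most $4V/D+B(\delta_W,\delta_O)$ and $4V/D+\delta_W$, respectively. In particular, under the null,
\begin{equation}\label{null}
\tanh(|\beta^*|/4)\le\tanh(\delta_W/4)\tanh(\delta_O/4),
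\end{equation}
so that $|\beta^*|\le\delta_W\delta_O/4$ when both are finite.
\end{theorem}

Setting $\delta_W=0$ or $\delta_O=0$ in \eqref{null} gives the result of \citet{gabriel2024} for the Cox model. Away from the null, events change the covariate distributions of the two arms at different rates, and the resulting imbalance is not controlled by $\delta_W$. The proof shows that this imbalance never takes the estimator past the null bound, however large it is.

\paragraph{Type A censoring away from the null}
The conditions that give double robustness under the null also give it for the direction of the effect.

\begin{corollary}\label{sign}
Suppose that the Cox model is correct, or that the propensity score model is correct and censoring is of type A. Then $\beta^*>0$ if the exposure is harmful, $\beta^*<0$ if it is protective, and $\beta^*=0$ under the null.
\end{corollary}

\paragraph{Type B censoring under the null}
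Theorem \ref{main} bounds the bias for every type B mechanism. We next ask whether some of these mechanisms give no bias at all. Let $m(z;\gamma)=\gamma^Tf(z)$, where $f$ is bounded and $\gamma^Tf(Z)$ is almost surely constant only for $\gamma=0$, and estimate $\beta$ and $\gamma$ jointly. Fix the distribution of $(X,Z,C)$ and the limiting weights. We call the estimator \textbf{null robust} if $\beta^*=0$ for every null hazard $\lambda(t|z)$ that is bounded away from zero and infinity.

\begin{theorem}\label{iff}
The IPTW Cox estimator is null robust if and only if, for some function $\rho_0$ and some vector $c$,
\begin{equation}\label{additive}
\rho(t,z)=\rho_0(t)+c^Tf(z)\quad\text{for almost all }(t,z).
\end{equation}
If the propensity score model is correct, this holds if and only if censoring is of type A, apart from a set of $z$ of probability zero.
\end{theorem}

With correct weights, therefore, every type B mechanism produces bias for some null distribution, whichever covariate terms are included. With other weights, \eqref{additive} can hold although $\delta_W>0$. One such case is an unweighted Cox model that includes the true propensity score as a covariate, with $G_1=G_0$, in line with known results on regression adjustment for the propensity score \citep{vansteelandt2014}.

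\paragraph{Distance from the outcome model}
In \eqref{deltas}, $\delta_O$ is evaluated at the limit of the fitted model. A product bound also holds for the best member of the model. Let $\delta_O^{\min}$ be the infimum of $\delta_O$ over the functions $m(\cdot;\gamma)$, each assumed bounded. Let $\sigma^2=D^{-1}E\int_0^\tau\rho(1-\rho)(q_0S_0\lambda_0+q_1S_1\lambda_1)\,dt$.

\begin{proposition}\label{best}
Suppose that the null holds, that $\delta_W$ and $\delta_O^{\min}$ are finite, and that the limit $(\beta^*,\gamma^*)$ maximizes the population weighted log partial likelihood. Then
\[
|\beta^*|\le\frac{\delta_W\,\delta_O^{\min}}{4\sigma^2(1+e^{-\delta_W/2})^2}.
\]
\end{proposition}

When $\rho$ is close to $1/2$, the denominator is close to $4$, as in Theorem \ref{main}.

\paragraph{Standardization and testing}
Given a fitted cumulative baseline hazard $\widehat\Lambda$, the standardized survival difference is
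\[
\widehat\zeta(t)=\frac1n\sum_{i=1}^n\left[\exp\{-\widehat\Lambda(t)e^{\widehat\beta+\widehat m_i}\}-\exp\{-\widehat\Lambda(t)e^{\widehat m_i}\}\right].
\]
It has the opposite sign to $\widehat\beta$ whenever $\widehat\Lambda(t)>0$. Also $|\widehat\zeta(t)|\le|\widehat\beta|/e$, because $se^{-s}\le1/e$. Hence $\widehat\zeta$ inherits Corollary \ref{sign}, and under the null $\sup_t|\widehat\zeta(t)|\le B(\delta_W,\delta_O)/e+o_p(1)$.

For testing, suppose that $(\widehat\beta-\beta^*)/\widehat{\mathrm{se}}$ is asymptotically standard normal. This generally requires a robust standard error that accounts for the estimated weights \citep{lin1989,shu2021}. Under the conditions of Corollary \ref{sign}, the usual one-sided Wald test for a protective effect then has at most its nominal asymptotic level under every harmful exposure, as well as under the null. If one assumes only that $\delta_W\le a$ and $\delta_O\le b$, a valid test of $\lambda_1\ge\lambda_0$ rejects when the upper confidence limit lies below $-B(a,b)$.

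\subsection{IPTW parametric proportional hazards models}
Now let $h_0(t;\nu)>0$ be a parametric baseline hazard with a free multiplicative constant, and fit the model by weighted maximum likelihood. Suppose that the estimates converge to a solution $(\beta^*,\gamma^*,\nu^*)$ of the population score equations, and put $h(t,z)=h_0(t;\nu^*)\exp\{m(z;\gamma^*)\}$. Define $\bar\delta_W=\spr(q_1/q_0)$ and $\bar\delta_O=\max_x\spr(\lambda_x/h)$, where the spreads are now taken over $t$ and $z$ jointly.

We call the model \textbf{log-linear} if $m(z;\gamma)=\gamma^Tf(z)$ as above and $\log h_0(t;\nu)=\nu^T\phi(t)$. Here the components of $\phi$ are linearly independent, their span contains the constants, and the set of $\nu$ with $\int_0^\tau h_0(t;\nu)\,dt<\infty$ is open. The exponential, Weibull and piecewise exponential models are of this form.

\begin{theorem}\label{par}
(a) The inequalities of Theorem \ref{main} hold for the parametric fit with $\bar\delta_W,\bar\delta_O$ in place of $\delta_W,\delta_O$.

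(b) A log-linear model is null robust if and only if \eqref{additive} holds with $\rho_0$ in the span of $\phi$. If the propensity score model is correct, the exponential, Weibull and piecewise exponential models are null robust if and only if $G_1(\cdot|Z)=G_0(\cdot|Z)$ almost surely.
\end{theorem}

\citet[Section 3.2]{gabriel2024} state that parametric fits share the null robustness of the Cox fit under all type A censoring. Part (b) shows that this is too strong: censoring that depends on the exposure alone is enough to break it. An explicit example is given in Section \ref{ex}. Their conclusion does hold when $G_1=G_0$, since correct weights then give $\bar\delta_W=0$.

\section{No estimator has a smaller null bias}\label{opt}
One might expect that modeling the censoring, or augmenting the score, would improve on \eqref{null}. To compare estimators, we fix $a,b\in(0,\infty)$, a covariate distribution without atoms, a propensity score $g$ bounded away from zero and one, and a bounded function $m$. All of these may be known to the analyst, and $\widehat\beta$ uses the given $g$ and $m$. For $\eta>0$, let $\mathcal N_\eta$ be the set of null distributions with this covariate distribution and $\pi_1=g$ for which
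\[
\delta_W\le a,\qquad\delta_O\le b,\qquad p(X=x,\Delta=1)\ge\eta,\qquad p(X=x,\widetilde T=\tau)\ge\eta\qquad(x=0,1).
\]

\begin{theorem}\label{minimax}
(a) For all $\eta,\varepsilon>0$, $\ \sup_{P\in\mathcal N_\eta}P\{|\widehat\beta|>B(a,b)+\varepsilon\}\to0$.

(b) For every $\psi\in(0,B(a,b))$ there exist $\eta>0$ and a distribution $Q$ with the following properties. It has the given covariate distribution and propensity score, completely independent exponential censoring, and hazard $h_0(t)\exp\{\psi x+m(z)\}$ for some $h_0$. For every $n$ and every event $A$ determined by a sample of size $n$,
\begin{equation}\label{mix}
\sup_{P\in\mathcal N_\eta}P(A)\ge Q(A).
\end{equation}

(c) There is a randomized trial with one binary covariate in which the null holds, $\delta_W=a$, $\delta_O=b$ and $\beta^*=B(a,b)$.
\end{theorem}

Let $\widetilde\beta$ be any estimator that is consistent for the log hazard ratio when both working models are correct and censoring is completely independent. Part (b) gives $\sup_{P\in\mathcal N_\eta}P(|\widetilde\beta-\psi|<\varepsilon)\to1$ for every $\varepsilon>0$. Since $\psi$ can be arbitrarily close to $B(a,b)$, the worst-case null bias of $\widetilde\beta$ is at least $B(a,b)$. By part (a), the IPTW Cox estimator attains this value. Likewise, a test with level $\alpha$ over $\mathcal N_\eta$ has power at most $\alpha$ against $Q$, at every sample size.

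The distribution that defeats a given estimator may depend on $n$, so the result does not exclude pointwise consistency of nonparametric estimators. The proof hides a random binary label in a continuous covariate, as in \citet{robins1997} and \citet{shah2020}. The new step is to choose the censoring so that the hidden label reproduces a Cox model exactly, at the level of the upper bound. Table \ref{tab} collects our results.

\begin{table}[ht]
\centering
\caption{Properties of the weighted and adjusted estimator when the outcome model may be wrong.}\label{tab}
\begin{tabular}{p{2.9cm}p{2.7cm}p{1.5cm}p{2.1cm}p{4.4cm}}
\hline
Method & Setting & Weights & Censoring & Result\\
\hline
Cox & Ordered curves & Correct & Type A & Correct sign\\
Cox & Ordered curves & Any & Type A or B & Wrong sign by at most $\delta_W$\\
Cox & Null or ordered hazards & Any & Type A or B & Wrong sign by at most $B(\delta_W,\delta_O)$, which is optimal\\
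Cox & Null & Correct & Type B & Never null robust\\
Exponential or Weibull & Null & Correct & Type A or B & Null robust if and only if $G_1=G_0$\\
\hline
\end{tabular}
\end{table}

\section{Numerical examples}\label{ex}
The following values are exact calculations and not simulations.

\paragraph{Both models wrong}
Suppose that the weighted odds of exposure $q_1/q_0$ vary over $z$ by a factor of at most $2$, and that the ratio of the true to the modeled hazard does so too. Under the null, the limiting hazard ratio lies between $8/9$ and $9/8$. If both factors are $4$, it lies between $16/25$ and $25/16$.

\paragraph{A harmful exposure}
With correct weights and no censoring before $\tau$, we have $k=1/2$. Writing $F_x=p\{T(x)\le\tau\}$, Theorem \ref{main}(b) becomes $\beta^*\ge2(F_1-F_0)/(F_1+F_0)$. If a harmful exposure raises the risk from $0.2$ to $0.3$, the limiting hazard ratio is at least $e^{0.4}\approx1.49$, however wrong the adjustment is.

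\paragraph{A parametric model under type A censoring}
Consider a randomized trial without covariates. In both arms $T$ has density $te^{-t}$, and in arm $x$ the censoring time is exponential with rate $c_x$. The null holds and censoring is of type A. As $\tau\to\infty$, the probability of an observed event in arm $x$ tends to $(1+c_x)^{-2}$, and the mean time at risk tends to $(2+c_x)(1+c_x)^{-2}$. The hazard ratio from an exponential model therefore tends to $(2+c_0)/(2+c_1)$. For $c_0=1$ and $c_1=4$ this is $1/2$, while the Cox estimator tends to $1$.

\section{Summary}\label{summary}
There are three main points. First, the conditions under which the IPTW Cox estimator is DR under the null also make it DR for the direction of the effect. Second, when those conditions fail, its null bias is at most $B(\delta_W,\delta_O)\le\delta_W\delta_O/4$, and no estimator that is consistent when the models are correct can guarantee less. Third, with correct weights, type A censoring is necessary as well as sufficient for null robustness of the Cox fit. The common parametric fits need the same conditional censoring distribution in both arms.

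\section{Discussion}\label{dis}
\citet{gabriel2024} left open whether the weighted and adjusted estimator is DR for some other causal parameter, and expected that any such property would depend on the type of censoring. The direction of the effect is such a parameter, and Theorem \ref{iff} identifies the censoring mechanisms for which the property holds.

Our results require the direction to be the same for all $z$. They make no claim when the exposure helps some subjects and harms others, or when the conditional survival curves cross. When the curves are ordered but the hazards cross, the bound $\delta_W$ is sharp if $\delta_O$ is unrestricted, by Theorem \ref{minimax}(c) with $b\to\infty$. We have not determined the sharp bound for finite $\delta_O$ in that case. We have also not considered time-varying covariates or competing risks.

The quantities $\delta_W$ and $\delta_O$ are best regarded as sensitivity parameters, since Theorem \ref{minimax}(b) shows that data can look perfectly specified when neither is zero. Reducing them requires knowledge of how exposure, censoring and outcome depend on the covariates. Once that knowledge has been used, changing the estimator cannot lower the worst-case null bias.

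\appendix
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supporting information}

\section{Convergence of the estimator}
\begin{lemma}\label{conv}
$H$ has a unique zero $\beta^*$, and $\widehat\beta-\beta^*=O_p(n^{-1/2}+\epsilon_n)$. If $w$ and $m$ are prespecified, this holds uniformly over distributions for which $p(X=x,\Delta=1)\ge\eta$ and $p(X=x,\widetilde T=\tau)\ge\eta$ for $x=0,1$.
\end{lemma}

\begin{proof}
Every distribution in Section \ref{not} satisfies the two inequalities for some $\eta>0$. Let $M$ bound $|\log w|$ and $|m|$, and let $C_1,C_2,C_3$ denote constants depending only on $(M,\eta)$. We have $\eta e^{-2M}\le R_x(t)\le e^{2M}$ and $\eta e^{-M}\le D_x\le e^M$, where $D_x=\int_0^\tau d_x\,dt$. Hence $\logit\bar x(t;\beta)-\beta$ is uniformly bounded. Moreover,
\begin{equation}\label{slope}
-H'(\beta)=\int_0^\tau\bar x(1-\bar x)\,d(t)\,dt\in(0,D/4].
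\end{equation}
So $H$ decreases strictly from $D_1$ to $-D_0$. Its zero satisfies $|\beta^*|\le C_1$, and $-H'\ge1/C_1$ on $[\beta^*-1,\beta^*+1]$.

First use $w$ and $m$ in \eqref{score}. Let $\widehat R_x(t)=n^{-1}\sum_{j\in\mathcal R(t)}I(X_j=x)w(x,Z_j)e^{m(Z_j)}$, which has mean $R_x(t)$. Symmetrization, followed by Doob's maximal inequality with the subjects ordered by $\widetilde T_j$, shows that $\sup_t|\widehat R_x-R_x|$ has mean at most $4e^{2M}n^{-1/2}$. For $|\beta|\le C_1+1$, the ratio in \eqref{score} differs from $\bar x(\widetilde T_i;\beta)$ by at most $C_2\sum_x\sup_t|\widehat R_x-R_x|$. This follows from the mean value theorem when the sum is small, and is trivial otherwise. The bounded variable $\Delta w(X,Z)\{X-\bar x(\widetilde T;\beta)\}$ has mean $H(\beta)$. Therefore $|H_n(\beta)-H(\beta)|$ has mean at most $C_3n^{-1/2}$.

Restoring the estimated functions multiplies each weight, and each term of $\widehat R_x$, by a factor between $e^{-\epsilon_n}$ and $e^{\epsilon_n}$. This changes $H_n$ by $O(\epsilon_n)$ when $\epsilon_n\le1$. Since $H_n$ is continuous and nonincreasing, evaluating it at $\beta^*\pm s(n^{-1/2}+\epsilon_n)$ for large $s$ shows that it has a zero, and that all its zeros lie between these points, with probability arbitrarily close to one.
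\end{proof}

\section{Two inequalities}
We write $\mu(f)$ for $\int f\,d\mu$. In this section $a,b\in[0,\infty]$ are not both infinite, and $\theta=e^{-B(a,b)}$.

\begin{lemma}\label{base}
Let $P$ be a probability measure, and let $u,r\ge0$ be integrable with $\spr(u)\le a$ and $\spr(r)\le b$. Then $P(ur)\ge\theta P(u)P(r)$.
\end{lemma}

\begin{proof}
We may assume that neither function is identically zero. If $b=\infty$, rescale so that $1\le u\le e^a$. Then $P(ur)\ge P(r)\ge e^{-a}P(u)P(r)$. The case $a=\infty$ is symmetric.

Otherwise, rescale so that $1\le u\le\Gamma=e^a$ and $1\le r\le K=e^b$. Put $s=1/P(u)$, $s'=1/P(r)$ and $c=1-ss'P(ur)$. Integrating $(u-1)(r-1)\ge0$ and $(\Gamma-u)(K-r)\ge0$ gives
\[
c\le(1-s)(1-s'),\qquad c\le\Gamma K(s-1/\Gamma)(s'-1/K).
\]
If $c>0$, the Cauchy--Schwarz inequality yields
\[
\sqrt c\,\{1+(\Gamma K)^{-1/2}\}\le\sqrt{(1-s)(1-s')}+\sqrt{(s-1/\Gamma)(s'-1/K)}\le\sqrt{(1-1/\Gamma)(1-1/K)}.
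\]
In all cases, then, $c\le(\Gamma-1)(K-1)/(1+\sqrt{\Gamma K})^2=1-\theta$.
\end{proof}

The next lemma is the main step. In its application, the hypothesis $(1-\rho)y_1\le\rho y_0$ says that $S_1\le S_0$.

\begin{lemma}\label{key}
Let $\mu$ be a nonzero measure, let $0<\rho<1$ satisfy $\spr\{\rho/(1-\rho)\}\le a$, and let $y_0,y_1>0$ be integrable with $(1-\rho)y_1\le\rho y_0$. Let $r_0,r_1\ge0$, with $y_0r_0$ and $y_1r_1$ integrable. If $b<\infty$, assume also that $r_1\ge r_0$ and that both have spread at most $b$. Put $R_x=\mu(y_x)$ and $\bar x=\theta R_1/(R_0+\theta R_1)$. Then
\[
\mu\{(\rho-\bar x)(y_0r_0+y_1r_1)\}\ge0 .
\]
\end{lemma}

\begin{proof}
We first show that both $y=y_0+y_1$ and $y=y_1$ satisfy
\begin{equation}\label{heavy}
\frac{\mu(\rho y)}{\mu(y)}\ge\frac{R_1}{R_0+R_1}.
\end{equation}
The hypothesis gives $y_1\le\rho(y_0+y_1)$, and integrating proves the first case. For the second, the Cauchy--Schwarz inequality gives $R_1^2\le\mu(\rho y_1)\mu(y_1/\rho)\le\mu(\rho y_1)(R_0+R_1)$.

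Take either choice of $y$, and any $r\ge0$ with $\spr(r)\le b$ and $yr$ integrable. Apply Lemma \ref{base} with $dP\propto(1-\rho)y\,d\mu$ and $u=\rho/(1-\rho)$. Together with \eqref{heavy}, it gives
\[
\mu(\rho yr)\ge\theta\,\frac{\mu(\rho y)}{\mu\{(1-\rho)y\}}\,\mu\{(1-\rho)yr\}\ge\frac{\theta R_1}{R_0}\,\mu\{(1-\rho)yr\}.
\]
Since $\theta R_1/R_0=\bar x/(1-\bar x)$, this is equivalent to
\begin{equation}\label{pos}
\mu\{(\rho-\bar x)yr\}\ge0 .
\end{equation}

If $b=\infty$, take $y=y_0+y_1$ and $r=(y_0r_0+y_1r_1)/y$, and the proof is complete. If $b<\infty$, let $l_x=\inf r_x$, so that $l_1\ge l_0\ge0$ and $l_x\le r_x\le e^bl_x$. Let $r^\circ=1$ where $\rho\ge\bar x$ and $r^\circ=e^b$ elsewhere. Then $(\rho-\bar x)r_x\ge l_x(\rho-\bar x)r^\circ$ pointwise, and hence
\[
\mu\{(\rho-\bar x)(y_0r_0+y_1r_1)\}\ge l_0\,\mu\{(\rho-\bar x)(y_0+y_1)r^\circ\}+(l_1-l_0)\,\mu\{(\rho-\bar x)y_1r^\circ\}.
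\]
Both terms are nonnegative by \eqref{pos}.
\end{proof}

\section{Proofs of Theorem \ref{main} and Corollary \ref{sign}}
\begin{proof}[Proof of Theorem \ref{main}]
Convergence is Lemma \ref{conv}. Put $y_x=q_xS_xe^m$ and $r_x=\lambda_xe^{-m}$, so that $d_x=E(y_xr_x)$. Because $(1-\rho)q_1=\rho q_0=k$,
\[
d_1(t)-E\{\rho(y_0r_0+y_1r_1)\}=E\{k(S_1\lambda_1-S_0\lambda_0)\}.
\]
For every $\beta$ we therefore have
\begin{equation}\label{decomp}
H(\beta)=V+\int_0^\tau E\left[\{\rho-\bar x(t;\beta)\}(y_0r_0+y_1r_1)\right]dt .
\end{equation}

In both (a) and (b), $S_1\le S_0$. The function $k=(1/q_0+1/q_1)^{-1}$ is bounded and nonincreasing in $t$, and $S_1\lambda_1-S_0\lambda_0$ is the time derivative of $S_0-S_1$. Integration by parts gives
\[
V=E\left[k(\tau,Z)\{S_0(\tau|Z)-S_1(\tau|Z)\}+\int_0^\tau(S_0-S_1)\,d(-k)\right]\ge0 .
\]

Let $a=\delta_W$. Let $b=\delta_O$ in part (a) and $b=\infty$ in part (b), and write $B=B(a,b)$. If $B=\infty$ there is nothing more to prove. Otherwise, note that $\rho y_0-(1-\rho)y_1=k(S_0-S_1)e^m\ge0$. At almost every $t$ we have $d(t)<\infty$, and Lemma \ref{key} applies with $\mu$ the distribution of $Z$. It shows that the integrand in \eqref{decomp} is nonnegative at $\beta=-B$. Thus $H(-B)\ge V\ge0$, and so $\beta^*\ge-B$. By \eqref{slope},
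\[
V\le H(-B)-H(\beta^*)\le(\beta^*+B)D/4,
\]
which proves (a) and (b). Exchanging the two arms changes the signs of $\beta^*$ and $V$ and leaves $\delta_W$, $\delta_O$ and $D$ unchanged. This gives the upper bounds. Under the null both orderings hold and $V=0$, which gives \eqref{null}. Finally, $B(a,b)\le ab/4$ because $\tanh(s)\tanh(s')\le\tanh(ss')$ for $s,s'\ge0$. The last inequality follows from monotonicity if $s'\ge1$, and from concavity if $s'<1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{sign}]
If the Cox model is correct, then $d_x=h_0e^{\psi x}R_x$. Hence $H(\psi)=0$ and $\beta^*=\psi$, which has the stated sign. In the other case $\delta_W=0$, so $\rho$ depends only on $t$ and
\[
\rho(t)-\bar x(t;0)=\frac{E\{k(S_0-S_1)e^m\}}{R_0+R_1}.
\]
Suppose that $S_1\le S_0$. Both terms of \eqref{decomp} are then nonnegative at $\beta=0$, and both vanish under the null. Conversely, suppose that $H(0)=0$. For almost every $t$, either $d_1(t)=0$ or $S_0(t|Z)=S_1(t|Z)$ almost surely. Thus $(S_0-S_1)\lambda_1=0$ almost everywhere. Almost surely, for all $t$,
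\[
\tfrac12\{S_0(t|Z)-S_1(t|Z)\}^2=\int_0^t(S_0-S_1)(S_1\lambda_1-S_0\lambda_0)\,ds\le0,
\]
so the curves coincide. A harmful exposure therefore has $H(0)>0$, that is, $\beta^*>0$. The protective case is symmetric.
\end{proof}

\section{Proof of Proposition \ref{best}}
If $\delta_W=0$, use Theorem \ref{main}. Otherwise write $S$ and $\lambda$ for the common survival function and hazard. For $t$ with $0<d(t)<\infty$, define probability measures $P_t$ and $Q_t^{\beta,\gamma}$ on $(x,z)$. Their densities, with respect to counting measure times the distribution of $Z$, are proportional to $q_xS\lambda$ and $q_xS\exp\{\beta x+m(z;\gamma)\}$. Up to a constant, the population log partial likelihood is $-\int d(t)\,\mathrm{KL}(P_t\|Q_t^{\beta,\gamma})\,dt$, where KL is the Kullback--Leibler divergence.

If $dP/dQ\propto e^\xi$ and $\xi$ has range at most $\delta$, then $\mathrm{KL}(P\|Q)=\int_0^1s\,\mathrm{var}_s(\xi)\,ds\le\delta^2/8$. Here $\mathrm{var}_s$ is the variance under the measure proportional to $e^{s\xi}dQ$. Write $Q_t^*=Q_t^{\beta^*,\gamma^*}$. Comparing the maximizer with $(0,\gamma)$ for each $\gamma$ gives $\int d(t)\,\mathrm{KL}(P_t\|Q_t^*)\,dt\le D(\delta_O^{\min})^2/8$. By the inequalities of Pinsker and Jensen,
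\[
\int d(t)\sup_A|P_t(A)-Q_t^*(A)|\,dt\le D\,\delta_O^{\min}/4 .
\]

The probability of $x=1$ given $z$ is $\rho$ under $P_t$. Under $Q_t^*$ it is $\rho^*=e^{\beta^*}\rho/(1-\rho+e^{\beta^*}\rho)$. The equation $H(\beta^*)=0$ therefore reads $\int d(t)\{P_t(\rho)-Q_t^*(\rho^*)\}\,dt=0$. The range of $\logit\rho^*$ over $z$ is at most $\delta_W$, so that of $\rho^*$ is at most $\tanh(\delta_W/4)$. Consequently
\[
\left|\int d(t)P_t(\rho^*-\rho)\,dt\right|=\left|\int d(t)\{P_t(\rho^*)-Q_t^*(\rho^*)\}\,dt\right|\le\tanh(\delta_W/4)\,D\,\delta_O^{\min}/4 .
\]
The difference $\rho^*-\rho$ has the sign of $\beta^*$, and $|\rho^*-\rho|\ge\rho(1-\rho)(1-e^{-|\beta^*|})$. The left side is thus at least $D\sigma^2(1-e^{-|\beta^*|})$. Theorem \ref{main} gives $|\beta^*|\le\delta_W$, so concavity gives $1-e^{-|\beta^*|}\ge|\beta^*|(1-e^{-\delta_W})/\delta_W$. The result follows from $\tanh(\delta_W/4)/(1-e^{-\delta_W})=(1+e^{-\delta_W/2})^{-2}$. \qed

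\section{Proofs of Theorems \ref{iff} and \ref{par}}
\begin{proof}[Proof of Theorem \ref{par}(a)]
Put $y_x=q_xS_xh$, $r_x=\lambda_x/h$, $R_x=\int_0^\tau E(y_x)\,dt$ and $D_x=\int_0^\tau d_x\,dt$. The score equations for $\beta$ and for the multiplicative constant are $D_1=e^{\beta^*}R_1$ and $D=R_0+e^{\beta^*}R_1$. Hence $\beta^*$ is the zero of $D_1-\bar x(\beta)D$, where $\bar x(\beta)=e^\beta R_1/(R_0+e^\beta R_1)$. This function satisfies \eqref{slope} and \eqref{decomp}, with $\bar x$ constant in time. The proof of Theorem \ref{main} now applies, with a single use of Lemma \ref{key} in which $\mu$ is the product of Lebesgue measure on $[0,\tau]$ and the distribution of $Z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{iff} and Theorem \ref{par}(b)]
Let $\mathcal L$ be the space of functions $\xi(t,z)=\xi_0(t)+\gamma^Tf(z)$, identified when equal almost everywhere. For the Cox model $\xi_0$ is any bounded measurable function, and for a log-linear model it lies in the span of $\phi$. Since $\rho$ and $f$ are bounded, the condition in each theorem is $\rho\in\mathcal L$. Write $q=q_0+q_1$ and $\langle u,v\rangle=\int_0^\tau E(quv)\,dt$. For a null hazard $\lambda$ bounded away from zero and infinity, with survival function $S$, put
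\[
\ell(\beta,\xi)=\sum_{x=0}^1\int_0^\tau E\left[q_xS\{\lambda(\beta x+\xi)-e^{\beta x+\xi}\}\right]dt .
\]
In the parametric case this is the population weighted log likelihood. In the Cox case, the maximum over $\xi_0$ is attained at the bounded function $\xi_0=\log[d(t)/\sum_xE\{q_xS\exp(\beta x+\gamma^Tf)\}]$. The maximum equals the population weighted log partial likelihood plus a constant.

\emph{Existence of the limit.} There are $c_1,c_2>0$ such that $\lambda s-e^s\le c_1-c_2|s|$ for all real $s$. Thus $\ell$ is at most a constant minus $c_2\sum_x\int E(q_xS|\beta x+\xi|)\,dt$. In the parametric case the last expression is a norm in $(\beta,\gamma,\nu)$. In the Cox case its infimum over $\xi_0$ is a norm in $(\beta,\gamma)$, as one sees by bounding $q_xS$ below by its value at $\tau$. The function $\ell$ is strictly concave, and the resulting finite-dimensional criteria are upper semicontinuous by Fatou's lemma. So $\ell$ has a unique maximizer, as does $\ell(0,\cdot)$. Each lies in the open set where the criterion is finite and differentiable.

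The sample criteria, divided by $n$ and centered, are concave. They converge pointwise in probability, by the law of large numbers and the argument of Lemma \ref{conv}. If concave functions on an open convex set converge pointwise in probability to a function with a unique maximizer, then their maximizers converge to it in probability \citep[Corollary II.2]{andersen1982}. Hence $\beta^*$ is the first component of the maximizer of $\ell$.

\emph{Sufficiency.} At a point $(0,\xi)$, the derivative of $\ell$ in a direction $v\in\mathcal L$ and its derivative in $\beta$ are, respectively,
\begin{equation}\label{der}
\langle v,S(\lambda-e^\xi)\rangle\qquad\text{and}\qquad\langle\rho,S(\lambda-e^\xi)\rangle .
\end{equation}
At the maximizer of $\ell(0,\cdot)$ the first vanishes for all $v\in\mathcal L$. If $\rho\in\mathcal L$, the second vanishes too. By concavity this point is the global maximizer, so $\beta^*=0$.

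\emph{Necessity.} Suppose that $\rho\notin\mathcal L$. We claim that there is a bounded $u$ with $\langle u,v\rangle=0$ for all $v\in\mathcal L$ and $\langle u,\rho\rangle\neq0$. In the Cox case, let $\widetilde\rho=\rho-E(q\rho)/E(q)$ and $\widetilde f=f-E(qf)/E(q)$ at each $t$. Let $u$ be the least squares residual of $\widetilde\rho$ on $\widetilde f$ for $\langle\cdot,\cdot\rangle$. It is bounded and orthogonal to $\mathcal L$, and $\langle u,\rho\rangle=\langle u,u\rangle>0$. In the parametric case, $\mathcal L$ is a finite-dimensional space of integrable functions. If there were no such $u$, the functional $\langle\cdot,\rho\rangle$ on bounded functions would vanish on the common kernel of the functionals $\langle\cdot,v\rangle$, $v\in\mathcal L$. It would then be one of them, and $\rho$ would lie in $\mathcal L$.

Now define
\[
S(t|z)=e^{-t}\left\{1-\varepsilon\int_0^te^su(s,z)\,ds\right\}.
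\]
For small $\varepsilon\ne0$ this is a survival function on $[0,\tau]$ with hazard $\lambda=1+\varepsilon u/S\in[1/2,2]$. We have $S(\lambda-1)=\varepsilon u$. By \eqref{der}, $\xi=0$ maximizes $\ell(0,\cdot)$, while the derivative in $\beta$ at $(0,0)$ is $\varepsilon\langle u,\rho\rangle\ne0$. The global maximum is therefore not attained at $\beta=0$.

\emph{Correct weights.} Here $\rho=G_1/(G_0+G_1)$, which is continuous in $t$ and equals $1/2$ at $t=0$. If \eqref{additive} holds, then $\rho(t,z)-E\rho(t,Z)=c^T\{f(z)-Ef(Z)\}$ almost everywhere. By continuity, for almost every $z$ this holds at all $t$. Taking $t=0$ shows that the right side is zero. Thus $\rho$ depends only on $t$, which is type A censoring, and the converse is immediate. For the three parametric models, a bounded continuous function that agrees almost everywhere with an element of the span of $\phi$ is constant. The condition then reduces to $\rho=1/2$, that is, $G_1=G_0$.
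\end{proof}

\section{Proof of Theorem \ref{minimax}}
Part (a) follows from \eqref{null} and the uniform statement in Lemma \ref{conv}.

\emph{A null model with a hidden label.} Let $K=e^b$, and for part (b) choose $\Gamma\in(1,e^a)$ with $B(\log\Gamma,b)=\psi$. Let $U\in\{0,1\}$ be independent of $(X,Z)$, with odds $o=(\Gamma K)^{-1/2}$. For $\varepsilon>0$ define
\begin{align*}
o_x(t)&=o\,\Gamma^{x\min(2t/\tau,1)},\qquad \bar u_x(t)=o_x(t)/\{1+o_x(t)\},\\
\omega(t,x,z)&=(2x/\tau)\log\Gamma\;I(t\le\tau/2)+\varepsilon(K-1)e^{m(z)}I(t>\tau/2),
\end{align*}
and let $\kappa=\sup\omega$. Given $(X,Z,U)=(x,z,u)$, let $T$ and $C$ be independent, with respective hazards
\begin{equation}\label{hidden}
\varepsilon K^ue^{m(z)}I(t>\tau/2)\qquad\text{and}\qquad\kappa+\omega(t,x,z)\{\bar u_x(t)-u\}.
\end{equation}
Both are nonnegative, and the first does not depend on $x$.

The sum of the two hazards at $u=0$ exceeds that at $u=1$ by $(2x/\tau)\log\Gamma$ up to time $\tau/2$, and by zero afterwards. Among subjects at risk at time $t$ with $(X,Z)=(x,z)$, the odds of $U=1$ are therefore $o_x(t)$. Averaging \eqref{hidden} over these subjects gives the cause-specific hazards given $(X,Z)$. For censoring this hazard is $\kappa$, and for events it is
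\[
\varepsilon e^{m(z)}I(t>\tau/2)\,\frac{1+K\Gamma^xo}{1+\Gamma^xo}.
\]
The ratio of the last factor at $x=1$ to its value at $x=0$ is $(1+\sqrt{\Gamma K})^2/(\sqrt\Gamma+\sqrt K)^2=e^\psi$. Cause-specific hazards determine the distribution of $(\widetilde T,\Delta)$ given $(X,Z)$. The observed data thus have the same distribution as under a Cox model with log hazard ratio $\psi$, covariate effect $m$, and independent exponential censoring with rate $\kappa$. Call that model $Q$.

\emph{Making the label a function of the covariates.} For a measurable function $L$ with values in $\{0,1\}$, let $P_L$ have the given distribution of $(X,Z)$ and the hazards \eqref{hidden} with $u=L(z)$. Under $P_L$ the null holds, $T\independent C\mid X,Z$, and $\delta_O\le b$. Up to a function of $t$ alone, $\log(G_1/G_0)$ equals
\[
L(z)\min(2t/\tau,1)\log\Gamma-\varepsilon(K-1)e^{m(z)}\{\bar u_1(\tau)-\bar u_0(\tau)\}\max(t-\tau/2,0).
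\]
Hence $\delta_W\le\log\Gamma+\varepsilon\tau(K-1)\sup e^m$, which is at most $a$ for small $\varepsilon$. Fix such an $\varepsilon$. Uniformly in $L$, the hazards are bounded, and the event hazard is bounded away from zero after $\tau/2$. So there is an $\eta>0$ such that $P_L\in\mathcal N_\eta$ for all $L$.

Since $Z$ has no atoms, its support can be partitioned into $J$ sets of probability $1/J$. Let $L$ be constant on each set, with the $J$ values drawn independently with odds $o$. The values $Z_1,\dots,Z_n$ fall in distinct sets with probability at least $1-n^2/(2J)$. Conditional on any such values, the labels $L(Z_i)$ are independent copies of $U$, independent of the exposures. The rest of the observed sample then has the same conditional distribution as under $Q$. The average of $P_L(A)$ over $L$ is therefore at least $Q(A)-n^2/(2J)$. Letting $J\to\infty$ proves \eqref{mix}.

\emph{Attainment.} For part (c), use \eqref{hidden} with $\Gamma=e^a$, $m=0$ and $g=1/2$, and take $U$ itself as the only covariate. The calculations above give $\delta_W=a$ and $\delta_O=b$. The estimator uses only $(\widetilde T,\Delta,X)$, which is distributed as in a Cox model with log hazard ratio $B(a,b)$. Hence $\beta^*=B(a,b)$. \qed

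\end{document}
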